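# Tests, Rounds, and Delays in Tropical Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropical group testing models pooled PCR: a test returns the least Ct value in a pool after each specimen has been delayed by a chosen number of cycles. Wang, Gabrys, and Vardy showed that $O(D)$ sequential tests diagnose $D$ patients in a population of any size $N$, and asked how tests trade against rounds. We answer this question up to absolute constants for every number of rounds $R\ge2$ and every maximum delay $\ell$. If $R<D$, the optimal number of tests has order
$$D+\frac{D\log(N/D)}{\min\{R,\log(\ell+2)\}}.$$
At exactly $R=D$ the dependence on $R$ disappears. The counting bound $D\log_{\ell+2}(N/D)$ is attained with leading constant $1$ once $R\gg\log(\ell+2)$. If a vanishing error probability is allowed and long delays are available, a different law holds: for each fixed $R$ there is a sharp threshold at $D\ln^{(R)}(D)/\ln^22$ tests, where $\ln^{(R)}$ is the $R$-fold iterated logarithm.

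## I. Introduction

A PCR machine processes many tubes at once, but every run takes time. A laboratory therefore cares about the number of rounds as well as the number of tests. For binary tests the tension is mild. Two rounds already achieve the optimal order $D\log(N/D)$ [DGV05], and further rounds improve only the constant.

The tropical model of Wang, Gabrys, and Vardy [WGV22] promises much more. By delaying specimens, they diagnose $D$ patients with $3D+1$ tests, whatever the population size. If delays are limited to $\ell$ cycles, they use $4D\lceil\log_\ell N\rceil+1$ tests. In both results the bound on rounds equals the bound on tests. They left open whether the factor $4$ can be removed and what happens with fewer rounds.

We answer both questions. Below $D$ rounds, the saving over binary testing is limited by the smaller of $R$ and $\log(\ell+2)$, so neither resource helps without the other. The obstacle is masking: heavily infected persons hide lightly infected ones, and each round removes only one layer of them.

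### A. Contributions of this paper

- We determine the order of the zero-error number of tests for all $N\ge2D$, $R\ge2$, and $\ell$ (Theorem 2).
- With unlimited delay, the number of tests is bounded independently of $N$ if and only if $R\ge D$.
  - With $D$ rounds, $12D$ tests suffice (Theorem 7).
  - With $D-1$ rounds and $D$ fixed, the optimum is $(1+o(1))\log_2N$ (Proposition 11).
- We achieve $(1+\varepsilon)D\log_{\ell+2}(N/D)+O_\varepsilon(D+D\log(N/D)/R)$ tests (Theorem 10). Neither the leading constant nor the base $\ell+2$ can be improved.
- For fixed $R$, long delays, and $\log N\ll D\ll N$, the optimum is $D\ln(N/D)/(R-1)$ times a factor asymptotically between $1/\ln^22\approx2.08$ and $e\approx2.72$ (Theorem 13).
- For small-error protocols with long delays, we find the sharp threshold for every fixed $R\ge1$, with a strong converse (Theorem 14).

### B. Organization of this paper

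Section II gives the model, earlier work, and the main theorem. Section III proves the lower bounds, and Sections IV and V construct the matching protocols. Section VI studies leading constants for a fixed number of rounds. Section VII treats small error. Two converses are deferred to the Appendix.

## II. Background and Problem Statement

### A. The tropical model

Person $j\in[N]$ has a Ct value $x_j\in\{0,1,2,\dots\}\cup\{\infty\}$. She is a *patient* if $x_j<\infty$ and healthy otherwise. A test assigns delays $\delta_j\in\{0,\dots,\ell\}\cup\{\infty\}$ and returns
$$\min_j(\delta_j+x_j).$$
We write $\ell=\infty$ when all nonnegative integer delays are allowed.

A test *contains* $j$ if $\delta_j<\infty$, and it is *positive* if its result is finite. Person $j$ *dominates* a positive test if she attains the minimum. The *plain test* on a set gives delay $0$ to its members and $\infty$ to everyone else.

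### B. Earlier work

Besides the protocols above, [WGV22] treats $D=2$ with four tests in two rounds, and with $(1+o(1))\log_2N$ tests in one round. It also relates one-round codes to disjunct matrices. Together with a construction of Kwan and Wang [KW23], this determines the zero-error one-round problem within a factor of two in terms of $(D-1)$-disjunct matrices. Paligadu, Johnson, and Aldridge [PJA24] study one round with small error and no delays.

In the related cascaded model [MKB24], a test returns the first patient in a chosen order. For that model, McMorrow, Karamchandani, and Jaggi [MKJ26] give a small-error protocol with $O(D\log^{(R)}D)$ tests, without a matching converse. Section VII uses their way of distributing tests over rounds.

Several of our tools are borrowed.

- Splitting by opposite delays, the matching decoder, and the use of cycles of delays come from [WGV22].
- Our sieve is a standard random list-disjunct design [DGV05, DVPS14].
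- Constant-weight labels are used in multistage binary testing in [DVPS16].
- Harris's inequality is applied to group testing in [MT11, Ald19, CGHL21].

The main new ingredients are a layered masking adversary and a protocol in which every move either advances on many patients or discards many healthy persons.

### C. Problem statement

**Definition 1.** An *$R$-$(T,N,D)$-tropical protocol* runs at most $R$ rounds of tests, each round being a function of the earlier results. On every input with at most $D$ patients, it uses at most $T$ tests and determines all Ct values. Let $T(N,D,R,\ell)$ be the least $T$ for which such a protocol exists within maximum delay $\ell$.

Throughout, $N\ge2D\ge2$ and
$$L:=\log_2(N/D),\qquad Q:=\ell+2.$$
If $\ell=\infty$, then $\log_Q$ is read as $0$.

**Theorem 2 (The tradeoff).** For all $R\ge2$ and $0\le\ell\le\infty$,
$$T(N,D,R,\ell)=\begin{cases}\Theta\bigl(D+D\log_Q(N/D)+DL/R\bigr)&\text{if }R<D,\\[2pt]\Theta\bigl(D+D\log_Q(N/D)\bigr)&\text{if }R\ge D.\end{cases}$$
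The implied constants are absolute.

The lower bounds are Theorem 5. The upper bounds are Theorem 7 and Theorem 10 with $\varepsilon=1$.

## III. Few Rounds and Masking

### A. Two rounds on three patients: a toy example

If the first round has $t_1$ tests, then at least $N/2^{t_1}$ persons lie in exactly the same tests. Make one of them heavily infected. She hides any light infection among the others.

Among those others, a $2^{-t_2}$ fraction lie in the same second-round tests. Make one of these moderately infected. If anyone remains, neither round can tell whether she is healthy or very lightly infected. Hence $t_1+t_2\ge\log_2N-1$, whatever the delays are.

### B. Shadows

Fix a round of tests and sets $A\subseteq C\subseteq[N]$. The *shadow* of $A$ in $C$ is the set of $j\in C\setminus A$ such that every test containing $j$ also contains a member of $A$.

Consider the following adversary. It starts with $C_0=[N]$ and $v_1=0$. On seeing the tests of round $r$, it proceeds as follows.

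- It chooses $A_r\subseteq C_{r-1}$ and gives these persons Ct value $v_r$.
- It answers as if $A_1\cup\dots\cup A_r$ were the set of patients.
- It lets $C_r$ be the shadow of $A_r$ in $C_{r-1}$.
- It lets $v_{r+1}$ be $v_r$ plus the largest finite delay of the round, or $v_r$ if there is none.

**Lemma 3 (Layers).** If $\sum_r|A_r|<D$ and $C_R\ne\emptyset$, the protocol fails.

*Proof.* A test of round $r$ that contains a member of $C_r$ also contains a member of $A_r$, so its result is at most $v_{r+1}$. Thus infecting members of $C_r$ with Ct values at least $v_{r+1}$ changes no result of round $r$.

The sets $C_r$ are nested and the values $v_r$ are nondecreasing. So all answers agree with the input whose patients are $A_1\cup\dots\cup A_R$. They also agree with the input that has one more patient, taken from $C_R$, with Ct value $v_{R+1}$. ∎

**Lemma 4 (A large shadow).** Suppose a round has $t$ tests and $|C|=n\ge m\ge1$. Then some $m$-subset of $C$ has a shadow of size at least $n2^{-t/m}-m$.

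*Proof.* Group the $m$-subsets of $C$ by the set of tests they meet. Some group has at least $2^{-t}\binom nm$ members. Let $U$ be their union. Then
$$2^{-t}\le\binom{|U|}m\Big/\binom nm\le(|U|/n)^m.$$
For any $A$ in the group, the shadow of $A$ contains $U\setminus A$. ∎

### C. Three lower bounds

**Theorem 5 (Converse).** Let $R\ge1$ and $T=T(N,D,R,\ell)$. Then $T\ge D$ and $T\ge D\log_Q(N/D)$. If $R<D$, then also
$$T\ge\Bigl\lfloor\frac{D-1}R\Bigr\rfloor L\ge\frac{DL}{2R}.$$

*Proof.* Run the protocol on an input with $D$ patients, and mark one dominating person for each positive test. If $T<D$, some patient is unmarked. Curing her changes no result, so the protocol fails.

On inputs in $\{0,\infty\}^N$ a test has at most $Q$ results. For finite $\ell$ this gives $Q^T\ge\binom ND\ge(N/D)^D$.

Now let $m=\lfloor(D-1)/R\rfloor\ge1$ and suppose $T<mL$. Then $N2^{-T/m}>D>Rm$. Let the adversary choose each $A_r$ by Lemma 4, and let $t_r$ be the number of tests in round $r$. By induction,
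$$|C_r|\ge N2^{-(t_1+\dots+t_r)/m}-rm>(R-r)m.$$
So Lemma 4 applies in every round, and $C_R\ne\emptyset$. By Lemma 3 the protocol fails. Finally, $D\le(m+1)R\le2mR$. ∎

## IV. Many Rounds and Probing

In this section and the next, $\ell$ is finite. The results for $\ell=\infty$ follow by taking $\ell=N$.

### A. Three tests in one round: a toy example

Suppose there is a patient, and measure
$$\mu=\min_jx_j,\qquad y=\min_j(x_j+j),\qquad y'=\min_j(x_j+N-j).$$
Every person of Ct value $\mu$ lies between $\alpha=y-\mu$ and $\beta=N-(y'-\mu)$. If $\alpha=\beta$, we have found a patient. Otherwise one patient lies at or before $\alpha$ and another at or after $\beta$, so we can split the population.

This is the find-or-split dichotomy of [WGV22], arranged so that no test waits for another.

### B. Probes with limited delay

Give each member $j$ of a set $P$ a label $c(j)\in\{0,\dots,Q-1\}^b$. A *probe* of $P$ consists of the following $2b+1$ tests on $P$.

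- The plain test, with result $\mu$.
- For each $i\in[b]$, a *forward test*, with result $y_i$. It delays $j$ by $c_i(j)$, except that $j$ is left out if $c_i(j)=Q-1$.
- For each $i\in[b]$, a *backward test*, with result $y_i'$. It is the forward test for the digits $Q-1-c_i(j)$.

If $\mu<\infty$, define
$$\alpha_i=\min\{Q-1,\,y_i-\mu\},\qquad\beta_i=Q-1-\min\{Q-1,\,y_i'-\mu\}.$$

**Lemma 6 (Find or split).** Let $j^*\in P$ have Ct value $\mu<\infty$.

1. We have $\alpha\le c(j^*)\le\beta$ in every coordinate.
2. If $\alpha_i<\beta_i$, then each of $\{j\in P:c_i(j)\le\alpha_i\}$ and $\{j\in P:c_i(j)>\alpha_i\}$ contains a patient.
3. Suppose all labels have digit sum $\sigma$. If $\alpha$ has digit sum $\sigma$, then $c(j^*)=\alpha$. Otherwise $\alpha_i<\beta_i$ for some $i$.

*Proof.* If $c_i(j^*)<Q-1$, then $y_i\le\mu+c_i(j^*)$, so $\alpha_i\le c_i(j^*)$. If $c_i(j^*)=Q-1$, the same inequality is trivial. By symmetry $c_i(j^*)\le\beta_i$. This proves (1).

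Suppose $\alpha_i<\beta_i$. Then $\alpha_i<Q-1$, so the $i$th forward test is positive. A patient $j$ dominating it satisfies $c_i(j)=y_i-x_j\le y_i-\mu=\alpha_i$. By symmetry some patient has $i$th digit at least $\beta_i$. This proves (2).

Statement (3) follows from (1) by comparing digit sums. ∎

### C. $D$ rounds suffice

**Theorem 7 (One round per patient).** For $R\ge D$,
$$T(N,D,R,\ell)\le4D\bigl(2\lceil\log_Q(N/D)\rceil+1\bigr).$$
In particular, $12D$ tests suffice when delays are unlimited.

*Proof.* Divide the population into $D$ almost equal sets, called *open*. Label each injectively with $b=\lceil\log_Q(N/D)\rceil$ digits. In each of $D$ rounds, probe every open set.

- If $\mu=\infty$, discard the set.
- If $\alpha=\beta$, the person labeled $\alpha$ has Ct value $\mu$. Remove her and keep the rest open.
- Otherwise, split the set into two open sets by Lemma 6(2).

After round $r$, each open set has at most $D-r$ patients. So all patients are found within $D$ rounds.

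At most $D$ probes find a patient. Consider the number of patients found plus the number of open sets containing a patient. This number is at most $D$, never decreases, and increases at each split. So there are at most $D$ splits, and hence at most $2D$ discards. There are thus at most $4D$ probes. ∎

## V. Any Number of Rounds and Sieving

With far fewer than $D$ rounds, we must work on many patients at once. This requires many disjoint infected sets. A sieve either supplies such sets or shrinks the population.

### A. The sieve

Given maps $f_1,\dots,f_k\colon C\to[q]$, call $f_i^{-1}(z)$ a *bucket*. If the $kq$ buckets are tested, a member of $C$ *survives* when all her $k$ buckets are positive. Every patient in $C$ survives.

**Lemma 8 (Sieve).** For every $C$ and all positive integers $k,q,a$, there are maps $f_i$ with the following property. Whenever a fraction $v$ of the $kq$ buckets is positive, the number of survivors is at most
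$$\max\{aq,\;e\,2^{k/a}v^k|C|\}.$$

*Proof.* Choose the maps uniformly and independently. Fix a collection of $vkq$ buckets. By the AM–GM inequality, a person has all her buckets in this collection with probability at most $v^k$, independently of other persons.

Let $u$ be the least integer exceeding the claimed bound. The probability that at least $u$ persons have this property is at most
$$(e|C|v^k/u)^u\le2^{-ku/a}<2^{-kq}.$$
Take a union bound over the $2^{kq}$ collections. ∎

In this section we take $a=2$. If $k\ge6$ and $v\le1/2$, the number of survivors is then at most
$$\max\{2q,\;2^{-k/4}|C|\}.\tag{1}$$
For example, take $q=2D$ and $k=\lceil6L\rceil$, and then test the at most $4D$ survivors individually. This recovers the familiar two-round bound
$$T(N,D,2,\ell)\le18DL.\tag{2}$$

### B. A probe-or-sieve protocol

Fix integers $H\ge1$ and $1\le r\le\min\{D,L\}$. Put
$$m=\lceil D/r\rceil,\qquad q=2(H+2)m,\qquad k=\lceil6L/r\rceil,\qquad s=\lceil rN/D\rceil.$$
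Let $b$ be the least positive integer with $Q^{b-1}/b\ge s^{1/H}$. Words in $\{0,\dots,Q-1\}^b$ have at most $bQ$ different digit sums. So we can fix $M$ words with a common digit sum $\sigma$ such that $M^H\ge s$.

A *position* of the protocol consists of the following.

- A set $F$ of patients already found, with their Ct values.
- A set $C$, disjoint from $F$, that contains all other patients.
- A collection of *piles*. These are sets disjoint from each other and from $F$, each known to contain a patient. A pile has a *level* $h\in\{0,\dots,H-1\}$ and at most $M^{H-h}$ members.

Initially $C=[N]$, $F=\emptyset$, and there are no piles. As soon as $|C|\le\max\{2q,D\}$, we test the members of $C$ individually and stop. Until then we make one of two moves.

**Probing, if there are at least $m$ piles.** This move takes two rounds and treats all piles in parallel. Label a pile of level $h$ with the $M$ words, using each at most $M^{H-h-1}$ times. Run the plain and forward tests.

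- If $\alpha$ has digit sum $\sigma$, replace the pile by its members labeled $\alpha$, at level $h+1$. If $h+1=H$, this is one person, of Ct value $\mu$. In that case move her from $C$ to $F$ and delete the pile.
- Otherwise, run the backward tests in the second round and split the pile into two piles of level $h$.

Lemma 6 justifies both cases. A patient dropped from a pile remains in $C$.

**Sieving, if there are fewer than $m$ piles.** This move takes one round. Apply Lemma 8 to $C$, and cut each bucket into as few pieces of size at most $s$ as possible. Each map $f_i$ gives at most $q+N/s\le2q$ pieces. Run the plain test on every piece.

- *Restock.* If some $f_i$ gives at least $q/2$ positive pieces, forget all current piles. Make the positive pieces of that map the new piles, at level $0$.
- *Shrink.* Otherwise fewer than half of the buckets are positive. Keep the piles, and replace $C$ by the survivors. Bound (1) applies.

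Both moves lead to valid positions. So the protocol is correct provided that it stops.

### C. Test number analysis

**Proposition 9.** The protocol stops within $(2H+7)r$ rounds. Its number of tests is at most
$$(1+2/H)^3D\log_Q(N/D)+O_H(D+DL/r).$$

*Proof.* Define the potential
$$\Phi=(H+2)|F|+\sum_{\text{piles}}(2+\text{level}).$$
The members of $F$ and the piles account for distinct patients, so $\Phi\le(H+2)D$. The moves change $\Phi$ as follows.

- Advancing a pile costs $b+1$ tests and adds $1$.
- Splitting a pile costs $2b+1$ tests and adds at least $2$.
- Restocking adds at least $q-(H+2)m=(H+2)m$.
- Shrinking leaves $\Phi$ unchanged.

So $\Phi$ never decreases, and each probing move adds at least $m$. Hence there are at most $(H+2)r$ probing moves and at most $r$ restocks. Since $2^{-rk/4}N\le D$, bound (1) shows that there are at most $r$ shrinks. The number of rounds is at most
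$$2(H+2)r+2r+1\le(2H+7)r.$$

We have $m\le2D/r$ and $k\le7L/r$. So sieving uses at most $2r\cdot2qk=O_H(DL/r)$ tests. The final round uses $O_H(D)$ tests.

Probing costs at most $b+1$ tests per unit of potential, so it uses at most $(b+1)(H+2)D$ tests. Since $\log_Qb\le b/(H+1)+O_H(1)$, the definition of $b$ gives
$$b\le\frac{H+1}{H^2}\log_Qs+O_H(1).$$
Since $r\le L$, we also have
$$\log_2s\le L+\log_2L+1\le(1+1/H)L+O_H(1).$$
Combining these estimates proves the claim. ∎

**Theorem 10 (Meeting the counting bound).** For every $\varepsilon>0$ there is a constant $K_\varepsilon$ such that, for all $R\ge2$ and all $N,D,\ell$,
$$T(N,D,R,\ell)\le(1+\varepsilon)D\log_Q(N/D)+K_\varepsilon(D+DL/R).$$

*Proof.* Choose $H$ with $(1+2/H)^3\le1+\varepsilon$. If $R<2H+7$, use (2). If $2H+7\le R<(2H+7)D$, use Proposition 9 with
$$r=\min\bigl\{\lfloor R/(2H+7)\rfloor,\lfloor L\rfloor\bigr\}.$$

Suppose finally that $R\ge(2H+7)D$. Take $s=\lceil N/D\rceil$, define $b$ and $M$ as before, and fix a partition of the population into $D$ blocks of size at most $s$. Probe whenever there is a pile. When there is none, take each block that has never tested negative and run the plain test on its members outside $F$. The positive sets become piles of level $0$. If no set is positive, stop.

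Here $|F|$ plus the number of piles never decreases, and each positive block test increases it. So there are at most $D$ positive and at most $D$ negative block tests, in at most $D+1$ rounds. The potential bounds the cost of probing as before, and it allows at most $(H+2)D$ probing moves. In total there are at most $(2H+7)D$ rounds. ∎

This completes the proof of Theorem 2. Theorems 5 and 10 also give
$$T(N,D,R,\ell)=(1+o(1))\,D\log_{\ell+2}(N/D)$$
whenever $R/\log Q\to\infty$ and $\log_Q(N/D)\to\infty$.

## VI. Fixed Rounds and Matching

When $R$ is fixed, spending separate rounds on sieving and probing loses a constant factor. With long delays, the same tests can do both jobs.

Suppose test $\tau$ of a round gives $j$ the delay $\delta_{\tau j}$ and returns $y_\tau$. Following the decoder of [WGV22], put
$$u_j=\max_{\tau\ni j}(y_\tau-\delta_{\tau j})\le x_j.$$
A test $\tau$ containing $j$ is a *match* of $j$ if $y_\tau-\delta_{\tau j}=u_j<\infty$. If $j$ dominates a test, then $u_j=x_j$ and that test is a match of $j$.

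### A. One round short

**Proposition 11.** For fixed $D\ge2$, we have $T(N,D,D-1,\infty)=(1+o(1))\log_2N$.

*Proof.* The lower bound is Theorem 5. For the upper bound, greedily choose sets $B_1,\dots,B_N\subseteq[t]$ of size $\lfloor t/2\rfloor$ with $|B_j\setminus B_g|\ge D(D+1)$ for $j\ne g$. Each choice excludes $t^{O_D(1)}$ sets, so $t=\log_2N+O_D(\log\log N)$ suffices. In the first round, put $j$ in each test $\tau\in B_j$ with delay $\tau j$.

If $g$ dominates a match $\tau$ of $j$, then $u_j+\tau j=x_g+\tau g$. For each $g\ne j$ this holds for at most one $\tau$. So a person with $D+1$ matches dominates one of them herself, and she is identified with her Ct value.

If there is a patient, at least $D(D+1)$ tests are positive. Some patient $g$ dominates $D+1$ of them and is identified. If there is another patient $j$, the tests in $B_j\setminus B_g$ identify a second patient in the same way. So either we are done, or at most $D-2$ patients remain. Theorem 7 finds these in $D-2$ rounds with $O(D)$ tests. ∎

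### B. The leading constant for many patients

**Lemma 12 (Few false matches).** Fix maps $f_1,\dots,f_k$ on $C\subseteq[N]$, and test every bucket. If $\ell\ge k^3N^4$, the delays can be chosen so that, on every input with at most $D$ patients, fewer than $D$ healthy persons have three or more matches.

*Proof.* Let $\delta_{ij}$ be the delay of $j$ in her $i$th bucket. Choose these delays independently and uniformly from $\{0,\dots,k^3N^4\}$.

A violation gives a set $J$ of $D$ healthy persons, three indices $i$ for each $j\in J$, and a dominating patient $g=g(i,j)\notin J$ for each chosen pair. The $3D$ equations
$$u_j-x_g=\delta_{ig}-\delta_{ij}$$
then have a real solution. There are at most $N^D(kN)^{3D}$ choices for $J$, the indices, and the persons $g$.

Fix one such choice. Its equations are the edges of a multigraph on at most $2D$ vertices, so a spanning forest omits more than $D$ edges. Expose all delays except the $\delta_{ij}$ of the omitted edges. The forest determines $u_j-x_g$ on each omitted edge, so each unexposed delay has at most one admissible value. The system is therefore solvable with probability at most $(k^3N^4+1)^{-D}$. A union bound finishes the proof. ∎

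**Theorem 13 (Fixed rounds).** Fix $R\ge2$, and let $D\to\infty$ and $\Lambda:=\ln(N/D)\to\infty$.

1. If $\ell\ge N^5$, then $T(N,D,R,\ell)\le(e+o(1))\dfrac{D\Lambda}{R-1}$.
2. If $\Lambda=o(D)$, then for every $\ell$ we have $T(N,D,R,\ell)\ge\Bigl(\dfrac1{\ln^22}-o(1)\Bigr)\dfrac{D\Lambda}{R-1}$.

For $R=2$, the constant $e$ is the known random-coding constant of list-decoding superimposed codes [DVPS14]. The theorem shows that delays divide it by $R-1$. Part 2 is proved in the Appendix.

*Proof of part 1.* Put $\rho=R-1$. Choose an integer $k=(1+o(1))\Lambda/\rho$ with $\rho(k-1-\sqrt k)\ge\Lambda$, and put
$$a=\lceil\sqrt k\rceil,\qquad q=\lceil eD(1/\rho+2/k)\rceil.$$
Eventually $k^3\le N$, so Lemma 12 applies.

Start with $C=[N]$. In each of the first $\rho$ rounds, test the buckets of Lemma 8 with the delays of Lemma 12. Set aside everyone with at least three matches, and replace $C$ by the survivors not set aside.

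Let $d_r$ patients be set aside in round $r$, so that $\sum_rd_r\le D$. Every other patient dominates at most two tests of that round. Hence the fraction of positive buckets satisfies $v_r\le(d_r+2D/k)/q$. By the AM–GM inequality,
$$\prod_{r=1}^\rho v_r\le\Bigl(\frac{D/\rho+2D/k}q\Bigr)^\rho\le e^{-\rho}.$$
By Lemma 8, either $|C|$ falls to at most $aq$ in some round, or at the end
$$|C|\le Ne^{\rho(1+\sqrt k-k)}\le D.$$

In the last round, test individually the members of $C$ and the at most $RD$ persons set aside. This takes $o(D\Lambda)$ tests. The earlier rounds take $\rho kq=(e+o(1))D\Lambda/\rho$ tests. ∎

## VII. Small Error and Iterated Logarithms

The adversary of Section III chooses patients after seeing the tests. A randomized protocol, run on an input fixed in advance, takes this power away. Masking remains the bottleneck, but it costs much less.

**Theorem 14 (Small error).** Fix $R\ge1$ and $0<\varepsilon<1$. Let $D\to\infty$ with $N\ge D\ln^2D$, and put
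$$T_0=\frac{D\ln^{(R)}D}{\ln^22}.$$

1. If $\ell\ge N^2$, some randomized $R$-round protocol with at most $(1+\varepsilon)T_0$ tests succeeds with probability $1-o(1)$ on every input with at most $D$ patients.
2. For any finite $\ell$, which may depend on $N$, every randomized $R$-round protocol with at most $(1-\varepsilon)T_0$ tests succeeds with probability $o(1)$ on some such input.

For $R=1$, the quantity $T_0$ is one of the two terms in the binary threshold of [CGHL21]. Delays remove the other term, which depends on $N$. Part 2 is proved in the Appendix.

*Proof of part 1.* Consider a round in which at most $d$ patients remain. Use $k$ independent uniform maps into $q=\lceil d/\ln2\rceil+1$ buckets, with independent uniform delays in $\{0,\dots,N^2\}$. Declare each person $j$ with at least two matches to have Ct value $u_j$, and remove her.

A wrong declaration for $j$ requires two matches that she does not dominate. The results of these two tests are what they would be without $j$, and the results without $j$ are independent of her delays. So a wrong declaration for $j$ has probability at most $k^2/N^2$. For $k=O(\ln D)$, all declarations are correct with probability $1-o(1)$.

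Under each map, a given patient shares her bucket with no other patient with probability at least $(1-1/q)^d\ge1/2$. She is declared if this happens twice. So she is missed with probability at most $(k+1)2^{-k}$.

Write $\lambda_i=\ln^{(i)}D$, with $\lambda_0=D$. Put $d_1=D$ and $d_r=D/\lambda_{R-r+1}$ for $2\le r\le R+1$. In round $r$ use $d=d_r$ and
$$k=k_r=\lceil(1+\varepsilon/2)\lambda_{R-r+1}/\ln2\rceil.$$
If at most $d_r$ patients enter the round, the expected number missed is at most
$$D(k_r+1)\lambda_{R-r}^{-1-\varepsilon/2}=o(d_{r+1}).$$
By Markov's inequality, fewer than $d_{r+1}$ remain with probability $1-o(1)$. Since $d_{R+1}=1$, none remains at the end. The first round uses $(1+\varepsilon/2+o(1))T_0$ tests, and every later round uses $O(D)=o(T_0)$. ∎

## VIII. Discussion

### A. Imprecise readings

The protocols of Sections IV and V tolerate bounded errors. Suppose every finite result is perturbed by at most $\eta$ and negative results stay negative. Multiply the delays in a probe by an integer $\Delta>4\eta$, take $Q=\lfloor\ell/\Delta\rfloor+2$, and replace $y_i-\mu$ and $y'_i-\mu$ by the nearest integers to their quotients by $\Delta$.

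Each quotient is off by less than $1/2$, so the inequalities in the proof of Lemma 6 survive rounding. Theorems 7 and 10 therefore hold with this $Q$. All patients are found, and their Ct values are estimated within $\eta$. This covers the model in which viral loads add and the logarithm is rounded, with $\eta=1+\log_2D$.

### B. Open problems

The constants in Theorem 13 differ by a factor of about $1.31$, and we have not closed this gap. The sieves of Lemma 8 are not explicit. Finally, the adversary of Section III uses Ct values up to $R\ell$. If Ct values are known to lie in a much shorter interval, delays can partly overcome masking, and the tradeoff may be different.

## Appendix: Random Shadows (Converses of Theorems 13 and 14)

### A. Two lemmas

The first lemma is a form of the disguise argument of [MT11, Ald19, CGHL21]. It uses Harris's inequality [Har60]: under a product measure, increasing events are positively correlated.

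**Lemma 15.** Let $|C|=n\to\infty$, and consider a round of $t=o(n)$ tests. Let $A$ contain each member of $C$ independently with probability $p=o(1)$. Let $Z$ be the size of its shadow in $C$, and put $\theta=t\ln^22/(pn)$. Then
$$\mathbb EZ\ge(1-o(1))\,n\,e^{-(1+o(1))\theta}.$$
If moreover $1/p\le(\ln n)^{O(1)}$ and $ne^{-\theta}\ge n^{\Omega(1)}$, then $Z$ itself satisfies such a bound with probability $1-o(1)$.

*Proof.* Write $|\tau|$ for the number of members of $C$ in test $\tau$, and put $K=\sqrt{n/(t+1)}\to\infty$. Let $J$ consist of the members of $C$ that lie in no test with $|\tau|\le K$. Then $|J|\ge n-Kt=(1-o(1))n$.

By Harris's inequality, $j\in J$ lies in the shadow with probability at least $(1-p)w_j$, where
$$w_j=\prod_{\tau\ni j}\bigl(1-e^{-p(|\tau|-1)}\bigr).$$
The elementary inequality $z\ln(1-e^{-z})\ge-\ln^22$ for $z>0$ gives
$$\sum_{j\in J}\ln w_j\ge\sum_{|\tau|>K}|\tau|\ln\bigl(1-e^{-p(|\tau|-1)}\bigr)\ge-\frac K{K-1}\cdot\frac{t\ln^22}p.$$
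Jensen's inequality now yields the bound on $\mathbb EZ$.

For the second claim, put $W=(\ln^2n)/p$. With probability $1-o(1)$, every test with $|\tau|>W$ meets $A$. Delete these tests. At most $t$ members of $C$ lie in more than $W$ of the remaining tests. Delete these persons, leaving a set $C'$.

Let $Z'$ be the size of the shadow of $A\cap C'$ in $C'$ for the remaining tests. Then $Z\ge Z'$ with probability $1-o(1)$, and the first claim applies to $\mathbb EZ'$. Moreover, $Z'$ is a sum of indicators, each independent of all but at most $(W^2+1)^2$ of them. Hence
$$\operatorname{Var}Z'\le(W^2+1)^2\,\mathbb EZ'=o\bigl((\mathbb EZ')^2\bigr).$$
Chebyshev's inequality finishes the proof. ∎

The second lemma is Bassalygo's bound; see [DR82].

**Lemma 16.** If a round has $t<\min\{|C|,\binom{d+2}2\}$ tests, then some $A\subseteq C$ with $|A|\le d$ has a nonempty shadow in $C$.

*Proof.* We use induction on $d$. If $d=0$, there are no tests and $A=\emptyset$ works.

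Let $d\ge1$. Since $t<|C|$, some $j\in C$ is never the only member of $C$ in a test. If she lies in at most $d$ tests, form $A$ by picking another member of $C$ from each. Otherwise delete $j$ and her tests, apply the induction hypothesis with $d-1$, and add $j$ to the resulting set. ∎

### B. Proof of Theorem 13, part 2

Fix $0<\varepsilon<1/3$ and put $\rho=R-1$. Suppose that, along a subsequence,
$$T\le(1-3\varepsilon)\frac{D\Lambda}{\rho\ln^22}.$$
Put $m=(1-2\varepsilon)D/\rho$, so that $T\ln^22/m\le(1-\varepsilon)\Lambda$.

We claim that in the first $\rho$ rounds the adversary of Section III can maintain $|A_r|\le(1+\varepsilon)m$ and
$$|C_r|\ge N\exp\Bigl(-\frac{(t_1+\dots+t_r)\ln^22}m-o(\Lambda)\Bigr)\ge De^{\varepsilon\Lambda/2}.$$
Indeed, the bound for $C_{r-1}$ gives $T=o(|C_{r-1}|)$ and $p:=m/|C_{r-1}|=o(1)$. So Lemma 15 applies, with $\theta=t_r\ln^22/m\le\Lambda$. By the Chernoff bound, sets $A$ larger than $(1+\varepsilon)m$ contribute at most $|C_{r-1}|e^{-\varepsilon^2m/3}$ to $\mathbb EZ$. This is negligible because $\Lambda=o(m)$. Hence a suitable $A_r$ exists.

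These rounds use at most $(1-\varepsilon)D$ patients. In the last round, $T<|C_\rho|$ and $T=o(D^2)$. So Lemma 16 applies with $d=\lfloor\varepsilon D\rfloor-1$ and makes $C_R$ nonempty. By Lemma 3 the protocol fails. ∎

### C. Proof of Theorem 14, part 2

By declaring the other persons healthy, we may assume $N=\lceil D\ln^2D\rceil$. Assign persons independently to classes as follows.

- Class $1$ has probability $(1-\varepsilon/2)D/N$.
- Each of the classes $2,\dots,R+1$ has probability $\varepsilon D/(4RN)$.
- All other persons are healthy.

A person of class $r$ has Ct value $r(\ell+1)$. With probability $1-o(1)$ there are at most $D$ patients. On other inputs, stop the protocol if it would exceed its budget. It suffices to show that every deterministic protocol with $T\le(1-\varepsilon)T_0$ tests succeeds on this random input with probability $o(1)$.

Let $C_0=[N]$. In round $r$, expose the set $A_r$ of class-$r$ members of $C_{r-1}$. Let $C_r$ be its shadow in $C_{r-1}$, and expose the classes of everyone outside $C_r$. Two facts follow by induction.

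- Given the exposed information, the members of $C_r$ are independent, each conditioned only on not belonging to classes $1,\dots,r$.
- The exposed information determines all results through round $r$, and hence the tests of round $r+1$. This is because members of $C_r$ are masked by $A_r$ in round $r$.

In particular, $A_r$ samples $C_{r-1}$ independently with a probability $p=\Theta(D/N)=\Theta(1/\ln^2D)$.

Write $\lambda_i=\ln^{(i)}D$ as before. We claim that, with probability $1-o(1)$,
$$|C_r|\ge N\lambda_{R-r}^{-(1-\varepsilon/4)}\qquad(1\le r\le R).\tag{3}$$
We apply the second part of Lemma 15 in each round. Its hypothesis $t=o(n)$ holds because $T=O(D\ln D)$, while $C_0$ and any $C_r$ with $r<R$ satisfying (3) have at least $D(\ln D)^{1+\varepsilon/4}$ members. The estimates below also verify $ne^{-\theta}\ge n^{\Omega(1)}$.

In round $1$,
$$\theta\le\frac{1-\varepsilon}{1-\varepsilon/2}\lambda_R\le(1-\varepsilon/2)\lambda_R.$$
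This gives (3) for $r=1$. If (3) holds for some $1\le r<R$, then in round $r+1$,
$$\theta=O\bigl(\lambda_R\lambda_{R-r}^{1-\varepsilon/4}\bigr)=o(\lambda_{R-r}),$$
since $\lambda_R\le\ln\lambda_{R-r}$. Therefore $|C_{r+1}|\ge N\lambda_{R-r-1}^{-o(1)}$, which proves (3).

Thus $|C_R|\ge(N/D)D^{\varepsilon/4}$ with probability $1-o(1)$. The output of the protocol is determined by the exposed information. Each member of $C_R$ is still independently a patient with a probability $p=\Theta(D/N)\le1/2$. So the output is correct with conditional probability at most $(1-p)^{|C_R|}=o(1)$. ∎
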